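# Hold, Then Let Go: How Much Can a Weight Decay Schedule Improve Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay keeps influencing training after it has been reduced, and reducing it can improve generalization. We determine how large this improvement can be in overparameterized matrix sensing, with Gaussian measurements and a random target of fixed rank. If weight decay is first held constant and then lowered linearly, gradient flow from any invertible initialization attains the Bayes risk, at every sampling ratio and every positive noise level. Whenever nontrivial estimation is possible, training to convergence with constant weight decay is strictly worse, however it is tuned. Without noise, the schedule recovers an $n\times n$ matrix of rank $r$ from $(1+\varepsilon)rn$ measurements, the information-theoretic limit. Constant weight decay needs $3rn$.

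## 1 Introduction

Consider a least-squares loss $f$ on symmetric matrices and the reparameterization $X=UU^T$ with $U\in\mathbb R^{n\times n}$. Gradient flow with weight decay $\alpha_t\ge0$ is
$$dU_t=-\big(\nabla f(X_t)+\alpha_tI\big)U_t\,dt,\qquad X_t=U_tU_t^T.\tag{1}$$
For constant $\alpha>0$, this flow solves a convex problem with a nuclear norm penalty.

Jacobs, Zhou and Burkholz (2025) showed that weight decay also has a lasting effect, and they proposed switching it off during training. For commuting measurements, they proved that the limit depends on the schedule only through $\int\alpha_t\,dt$, and that a larger integral moves the implicit bias towards the nuclear norm. Their matrix sensing experiment uses Gaussian measurements, which do not commute. This leaves open whether a schedule is only a faster route to the nuclear norm solution, or whether it can learn something better.

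In the random model of that experiment, we show that a schedule can learn as well as any estimator. Two effects combine:

- **Storage:** strong weight decay makes all but $r$ directions of $U_t$ exponentially small.
- **Transport:** as weight decay is lowered, the remaining directions follow a path of rank-$r$ states to the Bayes-optimal estimate. The suppressed directions can become unstable on the way, but they are too small to regrow in time.

**Contributions:**

- We compute the error of (1) under a hold-and-ramp schedule. From a standard initialization, training takes time $O(\log n)$ (Theorem 3.1).
- We prove that no estimator has smaller asymptotic error (Theorem 3.5).
- We prove a strictly larger lower bound for constant weight decay (Theorem 3.6).
- We show that two schedules with the same integral can select interpolators that are far apart (Corollary 4.1).

## 2 Related Work

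**Regularization.** The phase transition of nuclear norm minimization is well understood (Donoho et al., 2013; Amelunxen et al., 2014). Erba et al. (2025) give sharp asymptotics for constant weight decay in quadratic networks, and McRae and Zhang (2026) study the regularized landscape under restricted isometry. Theorem 3.6 is a calculation of this established kind. Dynamic weight decay is analyzed as a mirror flow by Jacobs and Burkholz (2024) and Jacobs et al. (2025). Ma et al. (2018) use continuation in a ridge penalty to improve message passing for phase retrieval.

**Implicit Bias.** Small initialization biases matrix factorization towards low rank (Gunasekar et al., 2017; Li et al., 2018; 2021). Recovery guarantees for gradient descent reach the optimal order of measurements, with unspecified constants (Stöger and Zhu, 2024). Sharper predictions come from non-rigorous dynamical mean-field theory. Kamali and Urbani (2023) estimate that unregularized gradient descent needs $2.28n$ measurements at rank one and width one. Martin et al. (2026) treat extensive rank with fixed regularization. We know of no earlier proof that (1) attains the Bayes risk or the optimal recovery threshold.

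**Message Passing.** Schülke et al. (2016) predict Bayes errors for matrix sensing by the replica method. Romanov and Gavish (2018) show numerically that approximate message passing (AMP) with nonconvex shrinkage nearly reaches the information-theoretic limit. Montanari and Subag (2023) use AMP to solve random nonlinear equations. Here AMP is only a proof device. We borrow Gaussian conditioning from Bolthausen (2014) and Bayati and Montanari (2011), and the idea of proving local convexity by Gaussian comparison after AMP from Celentano (2024). The lower bound is an area argument in the spirit of Deshpande and Montanari (2014).

## 3 Theory: Optimal Estimation by Dynamic Weight Decay

We first state the main result and then describe the geometry behind it. Afterwards we compare it with arbitrary estimators and with constant weight decay.

### 3.1 Preliminaries

Fix $r\ge1$, $\delta>0$ and $\sigma\ge0$. Let $n\to\infty$ with $m/(rn)\to\delta$.

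The target $X^*\succeq0$ has rank $r$, and $P$ denotes the projector onto its range. We assume $\mathbb E\|X^*-P\|_F^2\to0$. Up to scale, this covers every rank-one target. It also covers the Gaussian factor model $X^*=U^*U^{*T}$ of Jacobs et al. (2025).

Let $A_i=(B_i+B_i^T)/2$. The entries of the $B_i$ and the noise variables $\xi_i$ are independent standard Gaussians, independent of $X^*$. Set
$$\mathcal A(X)=m^{-1/2}\big(\langle A_i,X\rangle\big)_{i\le m},\qquad y=\mathcal A(X^*)+\sigma m^{-1/2}\xi,\qquad f(X)=\tfrac12\|\mathcal A(X)-y\|^2 .$$
The excess test error of $X$ is $\|X-X^*\|_F^2$. With $\nu=\sigma^2/r$, define
$$\lambda_*=\Big(\delta-\sqrt{(\delta-1)^2+\nu}\Big)_+,\qquad \alpha_*=2(1-\lambda_*)\Big(1-\frac{\lambda_*}\delta\Big),\qquad \mathcal E_*=r(1-\lambda_*^2).$$
If $2\delta\le1+\nu$, then $\mathcal E_*=r$, which the zero matrix attains.

A *hold-and-ramp schedule* equals $\alpha_0$ for time $T_0$, decreases linearly to $\alpha_*$ during time $T_1$, and then stays at $\alpha_*$. We read off the estimate at time $T=T_0+T_1+T_2$. The initialization enters through
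$$\Lambda=1+\|U_0\|_F^2+\log_+\|U_0^{-1}\|_{\rm op}.$$
We write "whp" for "with probability tending to one".

### 3.2 Main Result

**Theorem 3.1.** *Let $2\delta>1+\nu$ and $(\delta,\sigma)\neq(1,0)$. There are constants $\alpha_0>\alpha_*$ and $C$, depending only on $r,\delta,\sigma$, such that for each $\varepsilon>0$ the following holds whp. For every invertible $U_0$ and every hold-and-ramp schedule with*
$$T_1\ge C,\qquad T_0\ge C(\Lambda+T_1+T_2),$$
*there is a rank-$r$ projector $\Pi$ with*
$$|\langle\Pi,P\rangle-r\lambda_*|\le\varepsilon,\qquad \|X_T-\lambda_*\Pi\|_F\le Ce^{-T_2/C}+\varepsilon .$$
*In particular, $\|X_T-X^*\|_F^2\to\mathcal E_*$ in probability if $T_2\to\infty$.*

*If $\sigma=0$ and $\delta>1$, then $\alpha_*=0$ and, on the same event,*
$$\|X_T-X^*\|_F\le Ce^{-T_2/C}.$$

Proof. See Appendix B. There are three steps. 1) We construct a path of rank-$r$ states that are nearly stationary and locally attracting. 2) We show that the hold phase reaches the start of this path and suppresses all other directions. 3) We show that the flow follows the path during the ramp.

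For $X_0=I/n$ we have $\Lambda=O(\log n)$. Noiseless recovery to accuracy $\varepsilon$ then takes time $O(\log(n/\varepsilon))$.

### 3.3 Geometric Interpretation

Write $Z_\alpha(X)=\nabla f(X)+\alpha I$.

**Definition 3.2** (Well). Let $\bar X=\bar U\bar U^T$ with $\bar U\in\mathbb R^{n\times r}$ and $\|\bar U\|_F\le2\sqrt r$. We call $\bar X$ a *$(\mu,\zeta)$-well for $\alpha$* if $\|Z_\alpha(\bar X)\bar U\|_F\le\zeta$ and
$$\mathcal Q(E):=\tfrac12\|\mathcal A(\bar UE^T+E\bar U^T)\|^2+\langle Z_\alpha(\bar X),EE^T\rangle\ge\mu\|E\|_F^2$$
whenever $\bar U^TE$ is symmetric.

The form $\mathcal Q$ is the Hessian of the width-$r$ objective, and the symmetry condition removes rotations of $\bar U$.

The path is indexed by the common nonzero eigenvalue $\lambda\in[0,\lambda_*]$ of the estimate. Define the following functions of $\lambda$:
$$s=\frac{(1-\lambda)^2+\nu}{2(\delta-\lambda)},\quad \tau=\sqrt{2\delta rs},\quad b=1-\frac\lambda\delta,\quad\theta=1+s-\lambda,\quad \bar\alpha=b\theta,\quad g=b(\theta-2\sqrt s).$$
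Under the assumptions of Theorem 3.1, direct calculation gives
$$\tau^2=r\big[(1-\lambda)^2+2\lambda s\big]+\sigma^2,\qquad s\le1-\lambda,\qquad s'=\frac{s-(1-\lambda)}{\delta-\lambda}\le0,\tag{2}$$
with $s(\lambda_*)=1-\lambda_*$. Hence $s\le s(0)<1$, $\bar\alpha'\le-b<0$, $\bar\alpha(\lambda_*)=\alpha_*$, and
$$\kappa^2:=\frac{\lambda^2}{\delta(1-s)}\le\frac{\lambda_*}\delta<1.\tag{3}$$

**Proposition 3.3** (Path of wells). *Let $0<\lambda_h<\lambda_e\le\lambda_*$ with $\lambda_e<1$. There are $\mu,C>0$ with the following property. Fix a sufficiently small $\eta>0$ and a grid $0=\lambda_0<\dots<\lambda_K=\lambda_e$ that contains $\lambda_h$ and has spacings in $[\eta/2,\eta]$. Whp there are rank-$r$ projectors $\Pi_k$ such that $\bar X_k=\lambda_k\Pi_k$ satisfies, whenever $\lambda_k\ge\lambda_h$:*

1. *$|\langle\Pi_k,P\rangle-r(1-s(\lambda_k))|\le\eta$ and $\|\bar X_k-\bar X_{k-1}\|_F\le C\eta$.*
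2. *$\|Z_{\bar\alpha(\lambda_k)}(\bar X_k)-Z_k^\circ\|_{\rm op}\le C\eta$ for a symmetric $Z^\circ_k$ with $Z_k^\circ\Pi_k=0$ and $Z^\circ_k\succeq g(\lambda_k)(I-\Pi_k)$.*
3. *$\bar X_k$ is a $(\mu,C\eta)$-well for $\bar\alpha(\lambda_k)$.*

**Convergence.** Since $g(0)=(1-\sqrt{s(0)})^2>0$, the redundant directions are damped at the start of the path. This makes the start attract every invertible initialization.

**Lemma 3.4** (Storage). *Let $\lambda_h$ be small enough in terms of $r,\delta,\sigma$, and let $\alpha_0=\bar\alpha(\lambda_h)$. Let $\bar X$ be the matrix of Proposition 3.3 at $\lambda_h$. For small $\eta$, whp, the following holds for all invertible $U_0$ and all $T_0\ge C\Lambda$:*
$$\|X_{T_0}-\bar X\|_*\le C\sqrt{\Lambda/T_0+\eta},\qquad \min_{\operatorname{rank}\hat U\le r}\|U_{T_0}-\hat U\|_F\le Ce^{-T_0/C}.$$

If $\lambda_*<1$, then $\theta=2s<2\sqrt s$ at the end of the path, so $g$ is negative there. The current weight decay no longer suppresses the redundant directions. The estimate stays at rank $r$ because of the weight decay applied earlier.

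**Optimality.** The error in Theorem 3.1 cannot be improved.

**Theorem 3.5.** *Let $\sigma,\delta>0$, and let the range of $X^*$ be uniformly distributed. Every estimator $\hat X(\mathcal A,y)$ satisfies $\liminf_n\mathbb E\|\hat X-X^*\|_F^2\ge\mathcal E_*$.*

Proof. See Appendix C. A smaller error at one sample size would make the subsequent measurements less informative. The total information would then be too small for the accuracy that Theorem 3.1 achieves at large sample sizes.

### 3.4 Characterization of Constant Regularization

Let $\omega(x)=6x^2-8x^3+3x^4$. Suppose $2\delta>1+\nu$, and suppose $\sigma>0$ or $\delta<3$. The function $(\omega(x)+\nu)/x^2$ is strictly decreasing on $(0,1]$, so there is a unique $x_c\in(0,1)$ with
$$\omega(x_c)+\nu=2\delta x_c^2.$$
Put $\mathcal E_c=r\,\omega(x_c)$.

**Theorem 3.6.** *Under these assumptions, $\mathcal E_c>\mathcal E_*$. For each $\varepsilon>0$, whp, the flow (1) converges for every constant $\alpha>0$ and every invertible $U_0$, and its limit satisfies $\|X_\infty-X^*\|_F^2\ge\mathcal E_c-\varepsilon$.*

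Proof. See Appendix D.

## 4 Analysis: Effects of the Schedule

**Sample Complexity.** Without noise, the schedule recovers the target for every $\delta>1$, while constant weight decay fails for every $\delta<3$. For $\delta<1$ no method recovers the target exactly, because rank-$r$ projectors form a manifold of dimension $r(n-r)>m$.

**Noise.** For fixed $\sigma>0$ and $\delta\to\infty$, we have $\mathcal E_*\sim\sigma^2/\delta$ and $\mathcal E_c\sim3\sigma^2/\delta$. For $1<\delta<3$, the ratio $\mathcal E_c/\mathcal E_*$ diverges as $\sigma\to0$. With noise, the schedule ends at a positive weight decay $\alpha_*$. Table 1 evaluates the formulas.

*Table 1: Limiting relative squared errors.*

| $\delta$ | $\sigma^2/r$ | Constant weight decay, at least | Hold-and-ramp | $\alpha_*$ |
|---|---|---|---|---|
| 1.5 | 0 | 0.61 | 0 | 0 |
| 2 | 0 | 0.31 | 0 | 0 |
| 2 | 0.1 | 0.50 | 0.095 | 0.051 |
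| 4 | 0.1 | 0.14 | 0.033 | 0.025 |

**Timing.** In contrast to the commuting case, the integral of the schedule does not determine the implicit bias.

**Corollary 4.1.** *Let $\sigma=0$ and $1<\delta<3$. Whp, the following holds for every invertible $U_0$, every $\varepsilon>0$ and all sufficiently large $a$. There are two eventually vanishing schedules with $\int\alpha_t\,dt=a$ whose flows converge to interpolators $X'$ and $X''$ with*
$$\|X'-X^*\|_F\le\varepsilon,\qquad\|X''-X^*\|_F^2\ge\mathcal E_c/2.$$

Proof. See Appendix D.

## 5 Discussion

In this model, scheduling ordinary weight decay closes the whole gap between nuclear norm regularization and Bayes-optimal estimation. The lasting effect identified by Jacobs et al. (2025) acts as a temporary rank constraint, which leaves the current weight decay free to set the optimal shrinkage.

The results assume Gaussian measurements, fixed rank and asymptotically equal nonzero eigenvalues. The schedule depends on $r,\delta,\sigma$, and its constants are not optimized. Theorem 3.6 concerns limits at positive weight decay, so it does not cover early stopping or $\alpha=0$. Extensions to ill-conditioned targets, LoRA and attention remain open.

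## A Tools

Throughout, $o(1)$ means convergence to zero in probability as $n\to\infty$, with the grid fixed. Constants, including those in $O(\eta)$, do not depend on $n$, $\eta$, $U_0$ or the times. We condition on $X^*$.

A net argument for the form $\langle z,\mathcal A(vv^T)\rangle$ gives a constant $L\ge1$ such that, whp, for all symmetric $M$ and all $z$,
$$\|\mathcal A(M)\|\le L\|M\|_*,\qquad\|\mathcal A^*z\|_{\rm op}\le L\|z\|,\qquad\|y\|\le L.\tag{4}$$

We use two consequences of the Łojasiewicz inequality for the gradient flow of an analytic function $F\ge0$ (see Absil and Kurdyka, 2006). First, bounded trajectories converge. Second, trajectories that start close enough to a compact set of zeros of $F$ converge to a zero and have arbitrarily small length.

**Theorem A.1** (Gordon, 1985; Thrampoulidis et al., 2015). *Let $\mathcal H$ be a Euclidean space. Let $\tilde A:\mathcal H\to\mathbb R^m$, $h\in\mathbb R^m$ and $G\in\mathcal H$ have independent $N(0,1/m)$ coordinates. Let $Q,J$ be orthogonal projections, let $\psi$ be continuous, and let $x,u$ range over compact sets. Put*
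$$\Phi=\min_x\max_u\ \langle Qu,\tilde AJx\rangle+\psi(x,u),$$
$$\phi=\min_x\max_u\ \|Jx\|\langle h,Qu\rangle+\|Qu\|\langle G,Jx\rangle+\psi(x,u).$$
*Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If $Q,J$ are identities, $\psi=0$ and the sets are convex, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.*

The projections are permitted because Gordon's comparison holds for arbitrary index sets.

Next, take finitely many independent symmetric matrices $G_j$, each distributed as $A_1/\sqrt m$. For a unit vector $c$, write $G(c)=\sum_jc_jG_j$. Fix $s\in(0,1)$ and $\tau^2=2\delta rs$, and let $Y=P-\tau G(c)$. Let $\Pi=VV^T$ project onto the top $r$ eigenvectors of $Y$. Let $R$ equal $((1+s)I-Y)^{-1}$ on the range of $I-\Pi$ and zero on the range of $\Pi$. The tangent space is
$$\mathcal T=\{\Xi=\Xi^T:(I-\Pi)\Xi(I-\Pi)=0\}.$$

**Lemma A.2.** *Up to $o(1)$ errors, the following hold uniformly over orthonormal pairs $c,c'$.*

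1. *The top $r$ eigenvalues of $Y$ equal $1+s$. The others lie in $[-2\sqrt s,2\sqrt s]$ and follow the semicircle law.*
2. *$V^TPV=(1-s)I$, $\operatorname{tr}(V^TPRPV)=rs$, $\operatorname{tr}R/n=1$ and $\operatorname{tr}R^2/n=1/(1-s)$.*
3. *$\langle G(c),P\rangle=\langle G(c'),\Pi\rangle=0$ and $\|RG(c')V\|_F^2=1/(2\delta(1-s))$.*
4. *Let $\mathcal B\Xi=\beta\,\Pi\Xi\Pi+F(R)\Xi\Pi+\Pi\Xi F(R)$ on $\mathcal T$, where $\beta$ is fixed and $F$ is analytic near $[0,(1-\sqrt s)^{-2}]$ with $F(0)=0$. Let $G'$ be the projection of $G(c')$ onto $\mathcal T$, and let $v$ be the projection of $P$ or of $\Pi$. Then $\langle G',\mathcal BG'\rangle=\operatorname{tr}\mathcal B/m$ and $\langle G',\mathcal Bv\rangle=0$.*

Proof. First fix $c,c'$. Part 1 is the outlier theorem for spiked Wigner matrices (Benaych-Georges and Nadakuditi, 2011).

For part 2, write $z=w+s/w$ with $|w|>\sqrt s$. The Stieltjes transform of the semicircle law at $z$ is $1/w$. Its value and derivative at $w=1$ give the two traces. Let $P=V_*V_*^T$. Rotational invariance and the Woodbury identity give, uniformly on a small circle around $1+s$,
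$$V_*^T(zI-Y)^{-1}V_*\to\frac{I}{w-1},\qquad\frac1{w-1}=\frac{1-s}{z-1-s}+\frac s{1-s}+O(z-1-s).$$
Integrating against $1$ and against $(z-1-s)^{-1}$ gives $V_*^T\Pi V_*\to(1-s)I$ and $V_*^TRV_*\to\frac s{1-s}I$. These imply the first two identities.

The matrix $G(c')$ is independent of $Y$, and $\dim\mathcal T\le rn$. Parts 3 and 4 therefore concern Gaussian linear and quadratic forms with the stated means and variance $O(1/n)$.

For uniformity, note that the $\|G_j\|_{\rm op}$ are bounded whp. Weyl's inequality and a finite net make part 1 uniform. The spectral gap then makes $\Pi$, $R$ and $F(R)$ Lipschitz in $c$ in operator norm. Every remaining quantity is a normalized trace or contains a factor of rank $r$, so it is Lipschitz uniformly in $n$. A finite net completes the proof. $\square$

**Lemma A.3** (Gaussian conditioning). *Let $h_k,G_k$ for $0\le k\le K$, and $\tilde A$, be independent and distributed as in Theorem A.1. Let $(e_k)$ in $\mathcal H$ and $(w_k)$ in $\mathbb R^m$ be orthonormal. Suppose $e_k$ is determined by $(h_j,G_j)_{j<k}$, and $w_k$ by these and $h_k$. Let $J_k$ and $Q_k$ project onto the orthogonal complements of $e_0,\dots,e_k$ and of $w_0,\dots,w_k$. Then*
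$$\bar A=\sum_k(Q_{k-1}h_k)e_k^*+\sum_kw_k(J_kG_k)^*+Q_K\tilde AJ_K$$
*has the law of $\tilde A$. With $H=\sum h_ke_k^*$ and $\Gamma=\sum G_kw_k^*$, we have, in operator norm,*
$$\bar A=H+\Gamma^*+Q_K\tilde AJ_K+o(1).\tag{5}$$

Proof. Given the variables preceding $G_k$, the sum $w_k(J_kG_k)^*+Q_k\tilde AJ_k$ has the law of $Q_{k-1}\tilde AJ_k$. Given the variables preceding $h_k$, the sum $(Q_{k-1}h_k)e_k^*+Q_{k-1}\tilde AJ_k$ has the law of $Q_{k-1}\tilde AJ_{k-1}$. Apply these identities for $k=K,\dots,0$. The components omitted in (5) consist of finitely many $N(0,1/m)$ coordinates. $\square$

## B Proof of the Main Result

### B.1 Proof of Proposition 3.3

By (4), replacing $X^*$ by $P$ changes $\nabla f$ by $o(1)$ in operator norm. We may therefore assume $X^*=P$.

Treat the noise as one more column of the measurement operator. On $\mathcal H=\mathrm{Sym}(n)\oplus\mathbb R$, the residual is then
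$$\mathcal A(X)-y=\bar A\Delta(X),\qquad\Delta(X)=(X-P,-\sigma).$$
We realize $\bar A$ by Lemma A.3. The last coordinate of each $G_k$ is $o(1)$, and we suppress it.

**Construction.** Start from $\bar X_0=0$. Given $\bar X_k$, proceed as follows.

- Put $\hat e_k=\Delta(\bar X_k)/\|\Delta(\bar X_k)\|$, and choose $e_k$ by Gram–Schmidt so that $\hat e_k\in\operatorname{span}(e_0,\dots,e_k)$.
- Put $z_k=H\hat e_k/\|H\hat e_k\|$, which involves only $h_0,\dots,h_k$. Choose $w_k$ so that $z_k\in\operatorname{span}(w_0,\dots,w_k)$.
- Put $c_k=(\langle w_j,z_k\rangle)_j$, so that $\Gamma z_k=G(c_k)$.
- Let $\Pi_{k+1}$ be the top-$r$ projector of $P-\tau(\lambda_{k+1})G(c_k)$.

If a Gram–Schmidt step degenerates, choose any new orthonormal vector measurably. Lemma A.2 applies to the random vectors $c_k$ because it is uniform. It gives the overlap in part 1. By (2), it also gives $\|\Delta(\bar X_k)\|=\tau(\lambda_k)+o(1)$.

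**Consecutive points are close.** Let $\varphi_k$ be the angle between $\hat e_k$ and $\hat e_{k-1}$. The $h_j$ are asymptotically orthonormal, so the angle between $c_k$ and $c_{k-1}$ is $\varphi_k+o(1)$.

Fix $\lambda=\lambda_{k+1}$, and move $c$ from $c_{k-1}$ to $c_k$ along a great circle with unit velocity $c'\perp c$. First-order perturbation theory gives, in Frobenius norm,
$$\Pi'=-\tau\big(RG(c')\Pi+\Pi G(c')R\big)+o(1).$$
By Lemma A.2, the vector $\Delta(\lambda\Pi)$ has norm $\tau+o(1)$ and speed $\kappa\tau+o(1)$.

At fixed $c$, changing $\lambda_k$ to $\lambda_{k+1}$ moves $\lambda\Pi$ by $O(\eta)$, because of the spectral gap. With (3), we obtain
$$\varphi_{k+1}\le\sqrt{\lambda_*/\delta}\,\varphi_k+C\eta+o(1),\qquad\varphi_1\le C\eta.$$
Hence every $\varphi_k$ is $O(\eta)$, which proves part 1.

**Stationarity.** Fix $k$ with $\lambda=\lambda_k\ge\lambda_h$. Write $\bar X=\lambda\Pi$, $c=c_{k-1}$, $z=z_{k-1}$ and $Y=P-\tau G(c)$. Lemma A.2 gives
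$$\langle G(c),\bar X-P\rangle=-2\lambda rs/\tau+o(1)=-(\lambda/\delta)\tau+o(1).$$
The same inner product is $o(1)$ for every unit $c'\perp c$. Therefore $\Gamma^*\Delta(\bar X)=-(\lambda/\delta)\tau z+o(1)$. Also $H\Delta(\bar X)=\tau z+O(\eta)$. By (5), the residual is $b\tau z+O(\eta)$.

Again by (5), $\bar A^*z=\hat e_{k-1}+G(c)+o(1)$. Hence $\tau\mathcal A^*z=\bar X-Y+O(\eta)$. Using (4) and $\theta=1+s-\lambda$, we get, in operator norm,
$$Z_{\bar\alpha}(\bar X)=b(\bar X-Y+\theta I)+O(\eta)=b(\theta I-Y)(I-\Pi)+O(\eta).\tag{6}$$
This proves part 2 and the gradient bound in part 3.

**Curvature.** Let $\bar U=\sqrt\lambda V$ and $\Xi=\bar UE^T+E\bar U^T\in\mathcal T$. If $\bar U^TE$ is symmetric, then $\|\Xi\|_F^2\ge2\lambda\|E\|_F^2$. Define an operator on $\mathcal T$ by
$$D\Xi=\Pi\Xi\Pi+\lambda(R\Xi\Pi+\Pi\Xi R).$$
Its spectrum is bounded above and away from zero. On the range of $I-\Pi$ we have $\theta I-Y=R^{-1}-\lambda I$. So (6) gives
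$$2\mathcal Q(E)=\|\mathcal A\Xi\|^2+b\langle\Xi,(D^{-1}-I)\Xi\rangle+O(\eta)\|\Xi\|_F^2.\tag{7}$$

Let $v$ be the projection of $(\bar X-P)/\tau$ onto $\mathcal T$. Up to $o(1)$, Lemma A.2 gives
$$\frac{\operatorname{tr}D}m=1-b,\qquad\frac{\operatorname{tr}D^2}m=\kappa^2,\qquad\langle v,Dv\rangle=\frac{r[(1-\lambda-s)^2+2\lambda s]}{\tau^2}<1.\tag{8}$$
The last inequality follows from (2) and $s>0$. It is uniform on $[\lambda_h,\lambda_e]$.

We now bound (7) from below on the unit sphere of $\mathcal T$. Use
$$\|\mathcal A\Xi\|^2\ge\max_{\|u\|\le2}\big(2\langle u,\mathcal A\Xi\rangle-\|u\|^2\big),$$
substitute (5), and apply Theorem A.1 to $\tilde A$, conditionally on all other variables. With fresh $h_{K+1}$ and $G_{K+1}$, the term $\|\mathcal A\Xi\|^2$ is replaced, up to $o(1)$, by
$$\max_{\|u\|\le2}\ 2\langle u,\tilde h\rangle+2\big\langle\Gamma u+\|Q_Ku\|G_{K+1},\Xi\big\rangle-\|u\|^2,\qquad\tilde h=H\Xi+\|J_K\Xi\|h_{K+1}.\tag{9}$$

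Let $p$ be the component of $\tilde h$ orthogonal to $z$. Uniformly in $\Xi$, we have $\|\tilde h\|=1+o(1)$ and $\langle\tilde h,z\rangle=\langle v,\Xi\rangle+O(\eta)$. Hence $\|p\|^2=1-\langle v,\Xi\rangle^2+O(\eta)$.

Choose $u=b'p$, where $b'=(1-\epsilon)b$ for a small constant $\epsilon>0$. Since $u\perp z$, we have
$$\Gamma u+\|Q_Ku\|G_{K+1}=\|u\|G(c')$$
for a unit vector $c'\perp(c,0)$. Thus (9) is at least
$$(2b'-b'^2)\|p\|^2-2b'\|p\|\,|\langle G(c'),\Xi\rangle|\ \ge\ b'\|p\|^2-\frac{b'}{1-b'}\langle G(c'),\Xi\rangle^2.$$

Put $\mathcal M=b(D^{-1}-\epsilon I)$, and let $G'$ be the projection of $G(c')$ onto $\mathcal T$. It remains to bound
$$\langle\Xi,\mathcal M\Xi\rangle-b'\langle v,\Xi\rangle^2-\frac{b'}{1-b'}\langle G',\Xi\rangle^2\tag{10}$$
below by a positive constant that does not depend on $\eta$ or $c'$.

Consider the Gram matrix of $\sqrt{b'}\,v$ and $\sqrt{b'/(1-b')}\,G'$ in the inner product given by
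$$\mathcal M^{-1}=b^{-1}\big(D+\epsilon D^2+O(\epsilon^2)\big).$$
By Lemma A.2 and (8), its off-diagonal entries are $o(1)$. Up to $o(1)$, its diagonal entries are $\langle v,Dv\rangle+O(\epsilon)$ and
$$\frac{(1-\epsilon)\big(1-b+\epsilon\kappa^2+O(\epsilon^2)\big)}{1-b+b\epsilon}=1-\frac{\epsilon(1-\kappa^2)+O(\epsilon^2)}{1-b+b\epsilon}.$$
For small fixed $\epsilon$, the Gram matrix is therefore at most $(1-\gamma)I$ for a constant $\gamma>0$. It follows that (10) is at least $\gamma\langle\Xi,\mathcal M\Xi\rangle$, which is bounded away from zero. Taking $\eta$ small and a union bound over the grid proves part 3. $\square$

### B.2 Proof of Lemma 3.4

Write $\bar X=\lambda_h\Pi$ with $\Pi=VV^T$, and put $g_0=g(0)/2$. For small $\lambda_h$ we have $g(\lambda_h)\ge g_0$ and $1\le\alpha_0\le2$. Set
$$\mathcal F=f+\alpha_0\operatorname{tr},\qquad Z_t=Z_{\alpha_0}(X_t),\qquad S_t=Z_t-Z^\circ,\qquad \bar S=Z_{\alpha_0}(\bar X)-Z^\circ,$$
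and $e_t=\|\mathcal A(X_t-\bar X)\|$. Let $\zeta=C\eta$ bound $\|\bar S\|_{\rm op}$, and take $\eta$ so small that $\zeta\le\lambda_h^2$. Then $\|S_t\|_{\rm op}\le\zeta+Le_t$, and
$$\mathcal F(X)-\mathcal F(\bar X)=\langle Z^\circ,X\rangle+\langle\bar S,X-\bar X\rangle+\tfrac12\|\mathcal A(X-\bar X)\|^2.\tag{11}$$
The value $\mathcal F(X_t)$ is nonincreasing.

**Step 1: the perturbation becomes small.** We have
$$\tfrac d{dt}\operatorname{tr}X_t=-2\langle Z_t,X_t\rangle\le\tfrac12\|y\|^2-2\operatorname{tr}X_t.$$
So $\operatorname{tr}X_t\le e^{-2t}\operatorname{tr}X_0+L^2$. This is at most $B=1+L^2$ after time $t_a=\frac12\log(1+\operatorname{tr}X_0)$.

By convexity, $\langle Z_t,X_t\rangle\ge\mathcal F(X_t)-\mathcal F(0)$. Integrating gives $\mathcal F(X_t)-\mathcal F(0)\le B/(2(t-t_a))$. Put $t_b=t_a+B/\lambda_h^2$. Applying (11) at $0$ and at $X_t$ shows that $\|S_t\|_{\rm op}\le C'\lambda_h$ for $t\ge t_b$, where $C'$ does not depend on $\lambda_h$. We fix $\lambda_h$ so that
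$$C'\lambda_h\le g_0/4,\qquad 12rL^2\lambda_h\le g_0.\tag{12}$$
The trace bound also gives $\int_0^{t_b}\|Z_t\|_{\rm op}dt\le C\Lambda$. Hence $X_{t_b}\succeq e^{-C\Lambda}I$.

**Step 2: redundant directions decay.** Let $\Phi_t$ be the solution operator of $\dot w=-Z_tw$ from time $t_b$. Put $\varrho=\|(I-\Pi)w\|/\|\Pi w\|$. While $\varrho\le1$,
$$\dot\varrho\le-g_0\varrho+3\|S_t\|_{\rm op}.\tag{13}$$
By (12), the cone $\{\varrho\le1\}$ is forward invariant.

A nonzero solution with $\Pi w(T_0)=0$ therefore lies outside this cone throughout $[t_b,T_0]$. There it satisfies $w^TZ_tw\ge g_0\|w\|^2/4$. Such solutions form a space of dimension $n-r$, so
$$\sigma_{r+1}(\Phi_{T_0})\le e^{-g_0(T_0-t_b)/4}.$$
Since $U_{T_0}=\Phi_{T_0}U_{t_b}$ and $\|U_{t_b}\|_F^2\le B$, the second claim follows.

**Step 3: the leading directions converge.** Let $W_t=\Phi_tV$. Cone invariance shows that $V^TW_t$ is invertible. By (13), the matrix $N_t=(I-\Pi)W_t(V^TW_t)^{-1}$ satisfies
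$$\|N_t\|_{\rm op}\le3\int_{t_b}^te^{-g_0(t-u)}\|S_u\|_{\rm op}\,du.$$
All integrals below are over $[t_b,T_0]$. Young's inequality gives $\int\|S_t\|_{\rm op}\|N_t\|_{\rm op}\le\frac3{g_0}\int\|S_t\|_{\rm op}^2$. Moreover,
$$\tfrac d{dt}\log|\det V^TW_t|=-\langle Z_t,\Pi\rangle-\operatorname{tr}(V^TS_tN_t).$$
This logarithm starts at zero. It stays below $C\Lambda$, because $e^{-C\Lambda}W_tW_t^T\preceq X_t$. Combining it with the trace identity and (12),
$$2\int\langle Z_t,X_t-\bar X\rangle\le C\Lambda+\frac{6r\lambda_h}{g_0}\int\|S_t\|_{\rm op}^2\le C\Lambda+\int(\zeta^2+e_t^2).$$

Now $\langle Z_t,X_t-\bar X\rangle=\mathcal F(X_t)-\mathcal F(\bar X)+e_t^2/2$, so the terms $e_t^2$ cancel. For $T_0\ge2t_b$, monotonicity gives $\mathcal F(X_{T_0})-\mathcal F(\bar X)\le C\Lambda/T_0+\zeta^2$. By (11),
$$\langle I-\Pi,X_{T_0}\rangle+e_{T_0}^2\le C(\Lambda/T_0+\eta).$$

Positivity gives $\|X_{T_0}-\Pi X_{T_0}\Pi\|_*\le3\sqrt{B\langle I-\Pi,X_{T_0}\rangle}$. The well property with $E=VM$ gives $\|M\|_F\le C\|\mathcal A(VMV^T)\|$ for symmetric $M$. Applying this to $\Pi X_{T_0}\Pi-\bar X$ and using (4) proves the first claim. $\square$

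### B.3 Proof of Theorem 3.1

For $U,\bar U\in\mathbb R^{n\times r}$, define the metric
$$d(UU^T,\bar U\bar U^T)=\min_{O\in O(r)}\|U-\bar UO\|_F.$$
The Powers–Størmer inequality gives $d(X,\bar X)^2\le\|X-\bar X\|_*$. Put $\rho(\mu)=\min\{1,\mu/(12L^2\sqrt r)\}$.

**Lemma B.1.** *Let $\tilde X_t$ follow (1) with width $r$. On an interval starting at $t_0$, let $\bar X$ be a $(\mu,\zeta)$-well for every $\alpha_t$, with $\zeta<\mu\rho(\mu)/2$. If $d_t=d(\tilde X_t,\bar X)$ satisfies $d_{t_0}\le\rho(\mu)$, then on this interval*
$$d_t\le\min\big\{\rho(\mu),\ e^{-\mu(t-t_0)/2}d_{t_0}+2\zeta/\mu\big\}.$$

Proof. At a given time, rotate $\bar U$ optimally and write the current factor as $\bar U+E$. Then $\bar U^TE$ is symmetric. With $\Xi=\bar UE^T+E\bar U^T$,
$$\langle Z_\alpha(\tilde X)(\bar U+E),E\rangle=\langle Z_\alpha(\bar X)\bar U,E\rangle+\mathcal Q(E)+\tfrac32\langle\mathcal A\Xi,\mathcal A(EE^T)\rangle+\|\mathcal A(EE^T)\|^2.$$
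By (4), this is at least $-\zeta d_t+\mu d_t^2-6L^2\sqrt r\,d_t^3$. While $d_t\le\rho(\mu)$, the upper right derivative of $d_t$ is therefore at most $\zeta-\mu d_t/2$. $\square$

**Choice of the path.** If $\lambda_*<1$, take $\lambda_e=\lambda_*$.

Otherwise $\sigma=0$ and $\delta>1$. The smallest singular value of $\mathcal A$ on the tangent space at $X^*$ tends to $1-\delta^{-1/2}$, and $\nabla f(X^*)=0$. So whp $X^*$ is a $(\mu_*,2\sqrt r\alpha)$-well for every $\alpha\ge0$, where $\mu_*=(1-\delta^{-1/2})^2/2$. Both $\tau$ and $\bar\alpha$ vanish as $\lambda\to1$. We can therefore fix $\lambda_e<1$ such that, for small $\eta$,
$$2\sqrt r\,\bar\alpha(\lambda_e)<\mu_*\rho(\mu_*)/2,\qquad d(\bar X_K,X^*)\le\rho(\mu_*)/2.\tag{14}$$

In both cases, choose $\lambda_h$ and $\alpha_0$ by Lemma 3.4. Let $\hat U_t$ solve (1) for $t\ge T_0$, starting from the best rank-$r$ approximation of $U_{T_0}$. Up to a fixed right rotation, this is a width-$r$ flow. Write $\tilde X_t=\hat U_t\hat U_t^T$. By Lemma 3.4, $d(\tilde X_{T_0},\bar X)$ is below any prescribed constant once $\eta$ and $\Lambda/T_0$ are small.

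**The ramp.** Let $t_k$ be the time at which the ramp passes $\bar\alpha(\lambda_k)$. Then $t_{k+1}-t_k\ge\eta T_1/C$. On $[t_k,t_{k+1}]$ the weight decay changes by $O(\eta)$, so $\bar X_k$ is a $(\mu/2,C\eta)$-well throughout. Also
$$d(\bar X_k,\bar X_{k+1})\le\sqrt r\,\big|\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\big|+\|\Pi_{k+1}-\Pi_k\|_F\le C\eta.$$
Put $D_k=d(\tilde X_{t_k},\bar X_k)$. As long as $D_k\le\rho(\mu/2)$, Lemma B.1 gives $D_{k+1}\le e^{-\eta T_1/C}D_k+C\eta$. Summing the geometric series,
$$D_k\le d(\tilde X_{T_0},\bar X)+C(\eta+1/T_1).$$
The induction closes for all small $\eta$, provided $T_1$ and $T_0/\Lambda$ exceed a constant that does not depend on $\eta$.

**The final phase.** If $\lambda_*<1$, Lemma B.1 gives
$$d(\tilde X_T,\lambda_*\Pi_K)\le e^{-T_2/C}+C\eta.$$
By Proposition 3.3, $|\langle\Pi_K,P\rangle-r\lambda_*|\le\eta$. We take $\eta$ small in terms of $\varepsilon$.

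If $\lambda_*=1$, we arrange $D_K\le\rho(\mu_*)/2$. By (14) and Lemma B.1, the flow stays within $\rho(\mu_*)$ of $X^*$ for the rest of the ramp. Afterwards $\zeta=0$, so $d(\tilde X_T,X^*)\le e^{-\mu_*T_2/2}$. In this case we take $\Pi=P$.

**Return to full width.** The trajectory $\hat U_t$ stays in a Frobenius ball of constant radius. By (4), the vector field of (1) is Lipschitz on a slightly larger ball, uniformly in $n$. Grönwall's inequality and Lemma 3.4 give
$$\|U_T-\hat U_T\|_F\le Ce^{C(T_1+T_2)-T_0/C}.$$
This is at most $e^{-T_2}$ once the constant in the theorem is large enough. $\square$

## C Optimality: Proof of Theorem 3.5

Let $\mathcal D_j$ consist of the first $j$ pairs $(A_i,\langle A_i,X^*\rangle+\sigma\xi_i)$. Define
$$\operatorname{mmse}(j)=\mathbb E\|X^*-\mathbb E[X^*\mid\mathcal D_j]\|_F^2.$$
This is nonincreasing in $j$ and at most $r+o(1)$. Project the estimate of Theorem 3.1 onto the Frobenius ball of radius $\sqrt r$, or use the zero estimate if $2\delta\le1+\nu$. This shows that
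$$\limsup_n\operatorname{mmse}(\lfloor\delta rn\rfloor)\le\mathcal E_*(\delta)\qquad\text{for every }\delta>0.\tag{15}$$

**Upper bound on information.** Given $\mathcal D_j$ and $A_{j+1}$, the next label can be predicted with mean squared error $\operatorname{mmse}(j)+\sigma^2$. The chain rule and the Gaussian maximum entropy bound give
$$I(X^*;\mathcal D_M)\le\frac12\sum_{j<M}\log\big(1+\operatorname{mmse}(j)/\sigma^2\big).\tag{16}$$
Take $M=\lfloor\bar\delta rn\rfloor$ with $2\bar\delta>1+\nu$, and let $\bar s=1-\lambda_*(\bar\delta)$. Then
$$i(\bar\delta):=\frac12\int_0^{\bar\delta}\log\Big(1+\frac{\mathcal E_*(\delta)}{\sigma^2}\Big)d\delta=\frac{\bar\delta}2\log\Big(1+\frac{2\bar s-\bar s^2}\nu\Big)+\frac12\log\frac1{\bar s}-\frac{1-\bar s}2.$$
To verify this, note that both sides agree at $\bar s=1$, and differentiate using $2\bar\delta\bar s=\nu+2\bar s-\bar s^2$. Since $\bar s\sim\nu/(2\bar\delta)$,
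$$i(\bar\delta)-\tfrac12\log(1/\bar s)\to0\qquad(\bar\delta\to\infty).\tag{17}$$

**Lower bound on information.** Let $VV^T$ be a fixed rank-$r$ projector. The determinant $\det(I-V^TPV)$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}\big(\frac{n-r-j+1}2,\frac r2\big)$ variables for $j=1,\dots,r$ (Muirhead, 1982). Its moment of order $-(n-2r)/2$ is therefore $O(n^{r^2/2})$. The AM–GM and Markov inequalities give, for $q\in(0,1)$,
$$\mathbb P\big(\langle VV^T,P\rangle\ge r(1-q)\big)\le O(n^{r^2/2})\,q^{r(n-2r)/2}.$$

By Theorem 3.1, the top-$r$ projector of $X_T$ has overlap $r(1-\bar s)+o(1)$ with $P$. This projector is a function of $\mathcal D_M$. Fano's inequality, applied with $q>\bar s$ and followed by $q\downarrow\bar s$, gives
$$\liminf_n\frac{I(X^*;\mathcal D_M)}{rn}\ge\frac12\log\frac1{\bar s}.\tag{18}$$

**Conclusion.** Suppose that $\operatorname{mmse}(m)\le\mathcal E_*(\delta)-\varepsilon$ along a subsequence. The function $\operatorname{mmse}$ is monotone and $\mathcal E_*$ is continuous. So along this subsequence, (15) improves by $\varepsilon/2$ on an interval to the right of $\delta$.

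By (16) and the reverse Fatou lemma, the subsequence satisfies $\limsup I(X^*;\mathcal D_M)/(rn)\le i(\bar\delta)-\gamma$ for all large $\bar\delta$. Here $\gamma>0$ does not depend on $\bar\delta$. This contradicts (17) and (18). $\square$

## D Constant Weight Decay

### D.1 Proof of Theorem 3.6

**Strict inequality.** We have $\omega(x)-(2x^2-x^4)=4x^2(1-x)^2>0$. Hence $s=x_c^2$ satisfies $2s-s^2+\nu<2\delta s$. The larger root of the corresponding equality is $1-\lambda_*$, and the smaller root is nonpositive. So $x_c^2>1-\lambda_*$, and
$$\mathcal E_c=r(2\delta x_c^2-\nu)>r\big(2\delta(1-\lambda_*)-\nu\big)=\mathcal E_*.$$

**The limit solves the convex problem.** For $\alpha>0$ the trajectory is bounded, so it converges. Thus $Z_t=Z_\alpha(X_t)\to Z_\infty$, with $Z_\infty X_\infty=0$.

Suppose $Z_\infty$ has negative eigenvalues. Let $\Pi_-$ be their spectral projector, and let $-\beta$ be the largest of them. For a solution of $\dot w=-Z_tw$, put $\chi=\|\Pi_-w\|^2-\|(I-\Pi_-)w\|^2$. Once $\|Z_t-Z_\infty\|_{\rm op}\le\beta/4$, we have $\dot\chi\ge\beta\chi$ whenever $\chi>0$. So some solution is unbounded. But $U_0$ is invertible, so every solution has the form $U_tv$ and is bounded.

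Therefore $Z_\infty\succeq0$, and $X_\infty$ minimizes $f+\alpha\operatorname{tr}$ over $X\succeq0$.

**Reduction to a scalar problem.** Put $\tau(X)^2=\|X-X^*\|_F^2+\sigma^2$ and $\mathcal J(X)=\tau(X)-\langle G,X\rangle$, with $G$ distributed as $A_1/\sqrt m$. On sets of positive semidefinite matrices with bounded trace, Theorem A.1 compares $\min\|\mathcal A(X)-y\|$ with $(\min\mathcal J+o(1))_+$.

For $x\in(0,1)$ and $w=x\sqrt{2\delta r}$, define
$$\mathcal J_w(X)=\mathcal J(X)+\frac{(w-\tau(X))^2}{2w}=\frac w2+\frac{\tau(X)^2}{2w}-\langle G,X\rangle.$$
Minimizing $\mathcal J_w$ over $\{X\succeq0:\operatorname{tr}X\le r\ell\}$ amounts to maximizing $\langle X^*+wG,X\rangle-\frac12\|X\|_F^2$. By Lemma A.2, this maximum tends to
$$r\max_{0\le\lambda\le\ell}\big[(1+x^2)\lambda-\lambda^2/2+2x(\ell-\lambda)\big].$$
For the upper bound, drop the quadratic term outside the $r$ outliers. For the lower bound, spread the remaining trace over many eigenvectors near the spectral edge.

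Consequently, locally uniformly in $x$,
$$\min\mathcal J_w\to\Psi(x,\ell)=\sqrt{\frac r{8\delta}}\min_{0\le\lambda\le\ell}\Big[2(\delta-\lambda)x+\frac{(1-\lambda)^2+\nu}x-4(\ell-\lambda)\Big].$$
The minimizer is $\lambda=\min\{\ell,(1-x)^2\}$. It satisfies $(1-\lambda)^2+2\lambda x^2\ge\omega(x)$. Hence, for all $\ell$ and all $x<x_c$,
$$\partial_x\Psi\le\sqrt{\frac r{8\delta}}\Big(2\delta-\frac{\omega(x)+\nu}{x^2}\Big)<0.$$

**Excluding small errors.** Fix $0<x_1<x_c$ and put $w_1=x_1\sqrt{2\delta r}$. There is $\gamma\in(0,w_1)$ with $\Psi(x,\ell)\ge\Psi(x_c,\ell)+4\gamma$ for all $x\le x_1$ and all $\ell$. For each fixed $\ell$, two statements hold whp:

- Every $X\succeq0$ with $\operatorname{tr}X\le r\ell$ and $\tau(X)\le w_1$ has residual norm at least $\Psi(x_c,\ell)+2\gamma$. This follows from the first part of Theorem A.1, since $\mathcal J(X)\ge\mathcal J_w(X)-\gamma/2$ for $w=\max\{\tau(X),\gamma\}$.
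- Some $X\succeq0$ with $\operatorname{tr}X\le r\ell$ has residual norm at most $(\Psi(x_c,\ell)+\gamma)_+$. This follows from the convex part of Theorem A.1, since $\mathcal J\le\mathcal J_w$.

Apply both statements on a finite grid $0=\ell_0<\dots<\ell_N$. Choose it so that $\Psi(x_c,\ell_{j-1})\le\Psi(x_c,\ell_j)+\gamma$ and $\Psi(x_c,\ell_N)+\gamma<0$. Then an interpolator of trace at most $r\ell_N$ exists. So every minimizer $X_\alpha$ of $f+\alpha\operatorname{tr}$ has trace at most $r\ell_N$.

Suppose $\tau(X_\alpha)\le w_1$. Since $\omega(x_c)<1$, we have $X_\alpha\neq0$. Thus $r\ell_{j-1}<\operatorname{tr}X_\alpha\le r\ell_j$ for some $j\ge1$. The second statement at $\ell_{j-1}$ and the first at $\ell_j$ give a matrix with strictly smaller trace and no larger residual. This contradicts minimality.

Hence, whp, $\|X_\alpha-X^*\|_F^2>2\delta rx_1^2-\sigma^2$ for all $\alpha>0$ simultaneously. Letting $x_1\uparrow x_c$ completes the proof. $\square$

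### D.2 Proof of Corollary 4.1

Fix an instance on which Theorems 3.1 and 3.6 hold, the latter with $\varepsilon=\mathcal E_c/4$. Let $\mathcal K$ be the compact set of interpolating factors with $\|U\|_F^2\le\operatorname{tr}X^*$. Unregularized trajectories that start close enough to $\mathcal K$ converge to an interpolator and move arbitrarily little.

For $X'$, use a hold-and-ramp schedule with $T_2$ large, and choose $T_0$ so that the integral equals $a$. For large $a$, Theorem 3.1 applies and places $X_T$ as close to $X^*$ as needed.

For $X''$, note that every minimizer $X_\alpha$ satisfies $\operatorname{tr}X_\alpha\le\operatorname{tr}X^*$ and $f(X_\alpha)\le\alpha\operatorname{tr}X^*$. For small fixed $\alpha$, its factors are therefore close to $\mathcal K$. Apply this constant weight decay until time $a/\alpha$, and then switch it off. For large $a$, the limit is close to such a minimizer, and Theorem 3.6 gives the lower bound. $\square$
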